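\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dep}{\mathsf{d}}
\newcommand{\sta}{\mathsf{s}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\Gb}{\bar G}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Asymptotically Exact Solutions for M/G/$c$/Setup Queues\\ at Fixed Load, Uniformly in the Setup Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the M/G/$c$/Setup queue with the ON-OFF policy, a server that finds no waiting job is switched off, and it needs an exponential time with rate $\alpha$ to start again. We let $c\to\infty$ with a fixed load $\rho\in(0,1)$ and a fixed service time distribution. We compare the system with one explicit birth-and-death distribution, which involves the service time only through its mean. For every service time distribution with finite mean, this gives the mean number of servers in setup and the switching rate with vanishing relative error, uniformly over all $\alpha>0$. If the fourth moment is finite, it also gives the queue length distribution function and the mean response time, again uniformly in $\alpha$. The results include the range $\alpha=O(1/c)$, where the limit on the number of servers binds for a positive fraction of the time. As a consequence we find the asymptotic break-even setup rates between switching idle servers off and keeping them on. The proof rests on an entropy inequality between a busy cycle and a reversed one.
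\end{abstract}

\section{Introduction}

An idle server in a data center draws a large part of its peak power. Switching it off saves this power, but the server then needs a setup before it can work again. The setup uses power and delays jobs. The operator therefore wants to know for which setup times, loads and system sizes it pays to switch servers off, and how much delay this adds.

The standard model for this question is the M/M/$c$/Setup queue with the ON-OFF policy. Gandhi, Harchol-Balter and Adan \cite{GHA} gave approximations for it and a product form for its infinite-server version. Gandhi et al.\ \cite{GDHS} solved the finite-server model by the recursive renewal reward method. Phung-Duc \cite{PD} obtained the joint stationary distribution by generating functions and by matrix analytic methods. His numerical examples compare ON-OFF with ON-IDLE, the policy that keeps all servers on. They show a break-even setup rate that increases with the load, a break-even system size, and a second break-even rate when switching has a cost.

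These exact solutions are recursions whose size grows with $c$, and they require exponential service times. They do not give formulae for the thresholds. Williams, Wang and Harchol-Balter \cite{WWH} noted recently that the dependence of the delay on the parameters remains unknown even in the fully exponential model.

In this paper we solve the model asymptotically for general service times, when $c\to\infty$ at a fixed load and the setup times are exponential. The result is uniform in the setup rate $\alpha$. The formulae for power and switching need only a finite mean service time, and those for the queue length need at most a finite fourth moment. Uniformity matters because the break-even rate turns out to be of order $1/c$. In that range the system has no OFF server for a positive fraction of the time, so an infinite-server approximation is wrong even to first order. Most of the paper is about the range $\alpha=O(1/c)$.

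We mention the other work closest to ours. The staggered policy, with at most one setup at a time, is treated in \cite{AEL} for exponential service and in \cite{GH} for general service. Hong and Scully \cite{HS} compare scheduling policies in G/G/$k$ queues with setups. Maccio and Down \cite{MD} and Pender and Phung-Duc \cite{PP} study first-order many-server limits of Markovian models. For exponential service and long deterministic setups, \cite{WWH} determines the mean delay up to a constant factor. A recent survey is in \cite{LP}.

Our method borrows from several sources. Guessing a reversed process is Kelly's technique \cite{Kelly}, developed for networks with signals in \cite{CMP}. The relative entropy between a path and its reversal is the entropy production of statistical mechanics \cite{LS}, and using its smallness to identify a limit goes back to \cite{GPV}. We pass to the limit in the stationary equations as in \cite{BDM}.

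Section 2 describes the model and states the main theorem. Section 3 proves the entropy inequality, and Section 4 derives the many-server limits from it. Section 5 compares the approach with earlier ones. Section 6 gives closed-form performance measures and the break-even rates, and Section 7 concludes.

\section{Model and Markov Process}

\subsection{Model}
There are $c$ servers, and jobs arrive in a Poisson process with rate $\lambda$. Service times are independent copies of a random variable $B>0$ with distribution $G$ and tail $\Gb$. The time unit is chosen so that $\E B=1$. Jobs start service in order of arrival and are not preempted.

Let $I$ be the number of busy servers, $Q$ the number of waiting jobs, $N=I+Q$ and $J=c-I$. The number of servers in setup is $S=\min(Q,J)$, and each of them becomes active at rate $\alpha$. Thus setups are completed at rate $u=\alpha S$, and a setup that is no longer needed is cancelled. A server that finishes a job takes the next one if $Q>0$; we call this a \emph{handover}. If $Q=0$ the server is switched off; we call this a \emph{turn-off}. The word \emph{setup}, used for an event, means a completed setup. For exponential $B$ this is the model of \cite{PD}. We assume $\lambda<c$ and put
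\[
m=c-\lambda,\qquad n=\sqrt{\lambda/\alpha},\qquad x=I-\lambda=m-J .
\]

\subsection{Markov process and notations}
Let $Y$ be the collection of residual service times of the busy servers. Then $X=(Q,Y)$ is a Markov process. Write $Y_s$ for the number of residual times that exceed $s$, and let $r_s=\lambda\int_s^\infty\Gb(v)\,dv$. A \emph{cycle} consists of a period with $N=0$ and the following period with $N>0$.

\begin{lem}
The cycle length has a finite mean.
\end{lem}
\begin{proof}
Start empty, and let $\bar\Prob_t$ be the law of $X$ averaged over $[0,t]$. Each job starts once, so $\bar\Prob_t(Y_s>0)\le r_s$. Fix $s$ and $\varepsilon>0$. From a state with $Y_s=0$, and as long as $Q\ge c$, every server works through a renewal sequence of jobs that begins no later than $s$ plus a setup time. By the elementary renewal theorem there are $T\ge1$ and $k$ with the following property. For every $h\ge k$, the mean change of $(Q-h)^+$ over time $T$ is at most $-mT/2$ if $Y_s=0$ and $Q\ge h+k$, and at most $\varepsilon$ if $Q\le h-k$. It is at most $\lambda T$ from any state, and its $\bar\Prob_t$-average is at least $-o(1)$ as $t\to\infty$.

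Among $\lceil1/\varepsilon\rceil$ fixed disjoint bands $\{|Q-h|<k\}$, one has $\bar\Prob_t$-mass at most $\varepsilon$. For that $h$,
\[
(m/2)\,\bar\Prob_t(Y_s=0,\ Q\ge h+k)\le\lambda(r_s+\varepsilon)+\varepsilon+o(1).
\]
Taking $s$ large and $\varepsilon$ small, we find a set $\{Y_s=0,\,Q\le q_0\}$ with mass at least $1/2$ for all large $t$. From this set the system is empty at a fixed later time with probability bounded away from zero. Hence the long-run fraction of empty time is positive.
\end{proof}

From now on $X$ is stationary, with law $\nu$. We write $\nu_q(dy)=\Prob(Q=q,Y\in dy)$. Let $\dep_q(dy)$ be the rate of service completions at which $q$ jobs are waiting and the \emph{other} busy servers have residual times $y$. So $\dep_0$ describes turn-offs and $\dep_+=(\dep_q)_{q\ge1}$ describes handovers. Service starts are described by $\sta=\dep_++u\nu$. We write $|\mu|$ for the mass of a measure and $\|\mu\|$ for its total variation norm. Little's law and the balance of crossings of $Q$ and of $I$ give
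\begin{equation}\label{basic}
\E Y_s=r_s,\quad \E x=0,\quad |\sta_q|=\lambda|\nu_{q-1}|,\quad
\dep_0(|y|=i)=\E[u;I=i].
\end{equation}
In particular, the switching rate is $\sigma=|\dep_0|=\alpha\E S\le\min(\lambda,\alpha m)$.

We shall compare the system with an M/G/$\infty$ queue. Attach the service times to the jobs on arrival. The number of jobs present at time $0$ whose arrival time plus service time exceeds $s$ is a Poisson variable $P_s$ with mean $r_s$. Each of these jobs is either counted in $Y_s$ or is waiting with a service time larger than $s$. Therefore
\begin{equation}\label{infinite}
N\ge P_0,\qquad Y_s\ge P_s-Q_s,\qquad \E[Q_s\mid X]=Q\,\Gb(s),
\end{equation}
where $Q_s$ is the number of waiting jobs with service time larger than $s$.

\subsection{Main result}
Let $Q^*$ have the distribution
\begin{equation}\label{pistar}
\pi^*(q)=\pi^*(0)\prod_{l=1}^{q}\frac{\lambda}{\lambda+\alpha\min(l,m)},\qquad q=0,1,2,\dots,
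\end{equation}
and put $S^*=\min(Q^*,m)$. Summing the relation between $\pi^*(q-1)$ and $\pi^*(q)$ with weights $1$ and $q$ gives
\begin{equation}\label{starmom}
\E S^*=n^2\pi^*(0),\qquad \E[Q^*S^*]=n^2 .
\end{equation}

\begin{thm}\label{main}
Fix $G$ with mean $1$, and let $c\to\infty$ with $\lambda/c\to\rho\in(0,1)$.
\begin{enumerate}
\item[(i)] $\displaystyle\sup_{\alpha>0}\Bigl|\frac{\E S}{\E S^*}-1\Bigr|\to0$. Equivalently, $\sigma\sim\lambda\pi^*(0)$ uniformly in $\alpha$.
\item[(ii)] For every $a_0>0$, $\displaystyle\sup_{\alpha\ge a_0/c}\ \sum_q|\Prob(Q=q)-\pi^*(q)|\to0$. If $\E B^2<\infty$, then also $\E N\sim\lambda+\E Q^*$ uniformly in $\alpha\ge a_0/c$.
\item[(iii)] If $\E B^4<\infty$, then
\[
\sup_{\alpha>0}\sup_q|\Prob(Q\le q)-\Prob(Q^*\le q)|\to0,\qquad
\sup_{\alpha>0}\Bigl|\frac{\E N}{\lambda+\E Q^*}-1\Bigr|\to0 .
\]
\end{enumerate}
\end{thm}

The mean response time is $\E N/\lambda$. No density is assumed for $G$, and lattice distributions such as deterministic service are included.

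\section{Time Reversal Approach}

The results of this section hold for all $c$, $\lambda<c$, $\alpha$ and $G$.

\subsection{An entropy inequality}
For finite measures $\mu,\mu'$ write $\langle\phi,\mu\rangle=\int\phi\,d\mu$ and define
\[
\KL(\mu|\mu')=\sup_{\phi\ \mathrm{bounded}}\bigl\{\langle\phi,\mu\rangle-\langle e^\phi-1,\mu'\rangle\bigr\},\qquad
H^2(\mu,\mu')=\int\bigl(\sqrt{d\mu}-\sqrt{d\mu'}\bigr)^2 .
\]
Thus $\KL$ is the relative entropy for unnormalized measures, and $H$ is the Hellinger distance. We use the standard inequalities
\begin{equation}\label{hell}
H^2\le\KL,\qquad \|\mu-\mu'\|^2\le2(|\mu|+|\mu'|)\,H^2(\mu,\mu').
\end{equation}
Regard $u=\alpha\min(q,c-|y|)$ as a function of $(q,y)$. Put $p=u/(\lambda+u)$ and $\kappa(j)=\log\bigl(1+\alpha/(\lambda+\alpha j)\bigr)$.

\begin{lem}\label{entropy}
We have
\begin{equation}\label{ent}
\begin{split}
\sum_{q\ge1}\KL\bigl(\lambda\nu_{q-1}\big|(\lambda+u)\nu_q\bigr)&+\KL(\dep_0|\lambda\nu_0)\\
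&+\KL(u\nu|p\,\sta)+\KL\bigl(\dep_+\big|(1-p)\sta\bigr)\le\Delta,
\end{split}
\end{equation}
where
\[
\Delta=\E\bigl[\kappa(J)\bigl(\lambda1_{\{N\ge c\}}-\alpha J(Q-J)^+\bigr)\bigr]
\le\lambda\kappa(0)\Prob(N\ge c)\le\alpha\Prob(N\ge c).
\]
\end{lem}
\begin{proof}
Call the time from a setup of a server to its next turn-off a \emph{session}. A cycle is specified by the length of its empty period, the arrival times, the starting times of the sessions, and the list of service times in each session. Times are measured from the first arrival. As a reference measure take $G$ for each service time and Lebesgue measure for the other coordinates.

This measure does not change if we describe sessions by their end times and measure time from the last turn-off. Indeed, for fixed service times the change of variables is affine with determinant $\pm1$. Distinct events coincide only on a null set. On the set of feasible cycles, the law of a cycle has density
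\[
f=\prod_{\rm arrivals}\lambda\ \prod_{\rm setups}u\ \exp\Bigl(-\int(\lambda+u)\,dt\Bigr).
\]

We now generate a cycle backwards in time. Take bounded functions $\phi_1,\dots,\phi_4$ of $(q,y)$, and put
\[
\hat a=(\lambda+u)e^{\phi_1},\qquad \hat b=\lambda e^{\phi_2},\qquad
\hat p=\frac{pe^{\phi_3}}{pe^{\phi_3}+(1-p)e^{\phi_4}} .
\]
Start from the empty state. In reversed time, residual times grow at unit speed and the following events occur.
\begin{itemize}
\item While $Q\ge1$, it decreases by one at rate $\hat a$. This is an arrival.
\item While $Q=0$, at rate $\hat b$ a server joins with residual time $0$ and a service time drawn from $G$. This is a turn-off.
\item When a residual time reaches its service time, $Q$ increases by one. With probability $\hat p$ the server leaves, which is a setup. Otherwise it restarts from residual time $0$ with a new service time, which is a handover. Here $\hat p$ is evaluated at the new $Q$ and at the residual times of the other servers.
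\end{itemize}
Stop when the system is empty again, and discard the path if $I$ exceeds $c$. This gives a subprobability on feasible cycles, with density
\[
\hat f=\prod_{\rm arrivals}\hat a\prod_{\text{turn-offs}}\hat b\prod_{\rm setups}\hat p\prod_{\rm handovers}(1-\hat p)\
\exp\Bigl(-\int\bigl(\hat a1_{\{Q>0\}}+\hat b1_{\{Q=0\}}\bigr)dt\Bigr).
\]
The variable $|\log(f/\hat f)|$ is at most a constant times the sum of the cycle length and the number of events, so it is integrable. Jensen's inequality gives $\E\log(f/\hat f)\ge0$.

First let all $\phi_j$ vanish. The exponential factors then cancel. A cycle has equally many setups and turn-offs, so
\[
\log(f/\hat f)=\sum_{\rm starts}\ell(i,q)-\sum_{\rm arrivals}\ell(i,q),\qquad
\ell(i,q)=\log\Bigl(1+\frac{\alpha\min(q,c-i)}{\lambda}\Bigr).
\]
Here $q$ is the larger of the queue lengths just before and after the event, and $i$ counts the busy servers other than the one that starts a job. Note that $\ell(i-1,q)-\ell(i,q)=\kappa(c-i)1_{\{q>c-i\}}$. Consider $\Phi=\sum_{l=1}^{Q}\ell(I-1,l)$. In terms of the state just before the event, its jumps are
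\[
\begin{array}{ll}
\ell(I,Q+1)+\kappa(J)1_{\{Q\ge J\}}&\text{at an arrival},\\
-\ell(I-1,Q)&\text{at a handover},\\
-\ell(I,Q)-\kappa(J)(Q-J)^+&\text{at a setup},
\end{array}
\]
and $0$ at a turn-off. These jumps add up to zero over a cycle. Hence
\[
\log(f/\hat f)=\sum_{\rm arrivals}\kappa(J)1_{\{N\ge c\}}-\sum_{\rm setups}\kappa(J)(Q-J)^+ .
\]
The mean of this expression, divided by the mean cycle length, is $\Delta$.

For general $\phi_j$, the same division turns $\E\log(f/\hat f)\ge0$ into
\begin{align*}
\Delta\ge{}&\sum_{q\ge1}\bigl\{\langle\phi_1(q,\cdot),\lambda\nu_{q-1}\rangle-\langle e^{\phi_1(q,\cdot)}-1,(\lambda+u)\nu_q\rangle\bigr\}
+\langle\phi_2,\dep_0\rangle-\langle e^{\phi_2}-1,\lambda\nu_0\rangle\\
&+\langle\phi_3,u\nu\rangle+\langle\phi_4,\dep_+\rangle-\bigl\langle\log\bigl(pe^{\phi_3}+(1-p)e^{\phi_4}\bigr),\sta\bigr\rangle .
\end{align*}
Use $\log t\le t-1$ in the last term and take the supremum over the $\phi_j$.
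\end{proof}

\subsection{Moment bounds}

\begin{lem}\label{moments}
For every $k>0$,
\begin{align}
\E[J(Q-J)^+]&\le(n^2+c)\,\Prob(N\ge c),\label{m1}\\
\E[S;S\ge kn]&\le n\bigl(1/k+\sqrt{6\Prob(N\ge c)}\bigr),\qquad \E S\le5n,\label{m2}\\
\max\{m\Prob(N\ge c),\,\E x^+\}&\le5n+\sqrt\lambda.\label{m3}
\end{align}
If $\E B^2<\infty$, then
\begin{equation}\label{m4}
m\E Q\le\E[SJ]+(n^2+c)\Prob(N\ge c)+\frac{\lambda\E B^2}{2}+\E\Bigl[x^-\int_0^\infty Y_s\,ds\Bigr].
\end{equation}
\end{lem}
\begin{proof}
Concavity of the logarithm gives $\kappa(J)\ge\kappa(0)\lambda/(\lambda+\alpha c)$. So (\ref{m1}) follows from $\Delta\ge0$.

By (\ref{ent}), (\ref{hell}) and $\sigma\le\lambda$, we have $\sum_{q\ge1}\|(\lambda+u)\nu_q-\lambda\nu_{q-1}\|\le\sqrt{6\lambda\Delta}$. Integrate $\phi=\min(S/(kn),1)$ against these signed measures. As $\phi$ vanishes at $q=0$ and increases by at most $1/(kn)$ per unit of $q$, we obtain $\alpha\E[S\phi]\le\lambda/(kn)+\sqrt{6\lambda\Delta}$. This gives the first part of (\ref{m2}), and $k=1$ gives the second.

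Next, $\min(N,c)=I+S$ has mean $\lambda+\E S$. By (\ref{infinite}),
\[
\E(I+S-\lambda)^+=\E S+\E(N-\lambda)^-\le5n+\sqrt\lambda,
\]
which implies (\ref{m3}).

Finally, let $V$ be the total remaining work. It jumps by $B$ at arrivals and decreases at rate $I$. Rate conservation for $\int_0^V\min(v,k)\,dv$ gives $\E[I\min(V,k)]\le\lambda\E\min(V,k)+\lambda\E B^2/2$. Letting $k\to\infty$ yields $m\E V\le\E[JV]+\lambda\E B^2/2$. Now use $\E[V\mid X]=Q+\int_0^\infty Y_s\,ds$, the identity $QJ=SJ+J(Q-J)^+$, and (\ref{m1}).
\end{proof}

\section{Many-Server Limits}

It suffices to prove Theorem \ref{main} along sequences $\alpha=\alpha_c$ for which $\alpha c\to a\in[0,\infty]$. We write $C$ for constants that do not depend on $c$.

\subsection{Short setup times}\label{short}
Let $a=\infty$, so that $n=o(c)$. By (\ref{m3}), $\Prob(N\ge c)\to0$ and $\E|x|=o(c)$.

Let $\pi^\infty$ be the distribution (\ref{pistar}) with $m$ replaced by $\infty$, and let $\pi^j$ be $\pi^\infty$ conditioned on $\{0,\dots,j\}$. By (\ref{starmom}), $\pi^\infty$ has second moment $n^2$, and $\Prob(Q^*>m)\le n^2/m^2$. The distributions $\pi^*$ and $\pi^\infty$ are proportional on $[0,m]$. Hence $\|\pi^*-\pi^\infty\|\to0$, $\pi^*(0)\sim\pi^\infty(0)$ and $\E\|\pi^J-\pi^\infty\|\to0$.

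The birth-and-death chain on $\{0,\dots,j\}$ with birth rate $\lambda$ and death rate $\lambda+\alpha q$ is reversible for $\pi^j$. Its spectral gap is at least $\alpha$, because the monotone coupling contracts the mean distance at rate at least $\alpha$. Put $f_q=\Prob(Q=q\mid Y)$ and apply the Poincar\'e inequality to $\sqrt{f_q/\pi^J(q)}$. For some $k(Y)\ge0$ this gives
\[
\sum_{q\le J}\Bigl(\sqrt{f_q}-k(Y)\sqrt{\pi^J(q)}\Bigr)^2\le\frac1\alpha\sum_{q=1}^J\Bigl(\sqrt{\lambda f_{q-1}}-\sqrt{(\lambda+\alpha q)f_q}\Bigr)^2 .
\]
By (\ref{ent}), the right side has mean at most $\Prob(N\ge c)\to0$. Since $\Prob(Q>J)\to0$, normalization forces $k(Y)\to1$ in $L^2$. It follows that $\sum_q|\Prob(Q=q)-\pi^*(q)|\to0$.

To prove (i), suppose first that $n$ is bounded away from zero. We can couple $S$ and $S^*$ so that they agree with probability tending to one. The tail bounds from (\ref{m2}) and (\ref{starmom}) then give $\E S-\E S^*=o(n)$. Also
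\begin{equation}\label{dom}
\frac{\pi^\infty(q)}{\pi^\infty(0)}=\prod_{l\le q}\Bigl(1+\frac l{n^2}\Bigr)^{-1}\le\Bigl(1+\frac{q^2}{2n^2}\Bigr)^{-1},
\end{equation}
so $\E S^*=n^2\pi^*(0)\ge n/C$. This proves (i) in this case.

If $n\to0$, then $\pi^*(0)\to1$, and we must show $\sigma/\lambda\to1$. Use the constant test function $\kappa(0)=\log(1+\alpha/\lambda)$ in the last term of (\ref{ent}). At every start $1-p\le\lambda/(\lambda+\alpha)$, so $\kappa(0)|\dep_+|\le\lambda\kappa(0)\Prob(N\ge c)+\lambda$. As $\kappa(0)\to\infty$, we get $\lambda-\sigma=|\dep_+|=o(\lambda)$.

\subsection{Long setup times: a priori estimates}
In Sections 4.2--4.4 we assume $a<\infty$. Then $u\le\alpha c=O(1)$ and $\Delta\le\alpha$. The first lemma says that, when the queue is short, the busy servers look as they do at a turn-off.

\begin{lem}\label{regular}
For all $q,q'$, for $0<\varepsilon\le1$ and for $c\ge1/\varepsilon$,
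\begin{gather}
H^2(\nu_q,\nu_{q'})\le C\alpha|q-q'|/c,\qquad |\nu_q|\le C\alpha(1+q/c),\label{r1}\\
\|\nu_q-\dep_0/\lambda\|\le C\alpha\sqrt\varepsilon\qquad\text{if }q<\varepsilon c.\label{r2}
\end{gather}
\end{lem}
\begin{proof}
We have $H^2(\nu_q,(1+u/\lambda)\nu_q)\le C\alpha^2|\nu_q|$. So (\ref{ent}) gives $\sum_qH^2(\nu_{q-1},\nu_q)\le C\alpha/c$. The first bound follows from the triangle and Cauchy--Schwarz inequalities. Also $H^2(\nu_0,\dep_0/\lambda)\le\alpha/\lambda$, so $H^2(\nu_q,\dep_0/\lambda)\le C\alpha(q+1)/c$. The other two bounds follow from this, $|\dep_0|\le\alpha m$ and (\ref{hell}).
\end{proof}

If $a=0$, then (\ref{r1}) gives $\Prob(Q<c)\to0$, and therefore $\E S\sim\E J=m$. Likewise $\Prob(Q^*\le m)\le(m+1)\pi^*(0)\le(m+1)m/n^2\to0$, so $\E S^*\sim m$. This proves part (i) for $a=0$.

The queue length does not have a convenient drift, so we replace it by a truncated workload. For $L\in(0,\infty]$ put
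\[
g_L=\E\min(B,L),\qquad Z=\int_0^L(Y_s-r_s)\,ds,\qquad W=g_LQ+Z .
\]
We use $L=\infty$ only when $\E B^2<\infty$, and then $Y_L=r_L=0$. The process $W$ jumps by $g_L$ at an arrival and by $\min(B,L)-g_L$ at a start. Between jumps it decreases at rate $I-Y_L$. Since $r_L=\lambda(1-g_L)$,
\begin{equation}\label{dW}
dW=(-x+Y_L-r_L)\,dt+dM,
\end{equation}
where $M$ is a martingale with $\E M(t)^2=\lambda t\,\E\min(B,L)^2\le\lambda tL$. Let $\beta_s=\E|Y_s-r_s|$.

\begin{lem}\label{tight}
We have $\E|x|=O(\sqrt c)$, the variables $\alpha Q$ are tight, and
\begin{equation}\label{beta}
\beta_s\le C\bigl(\sqrt{r_s}+\Gb(s)/\alpha\bigr).
\end{equation}
\end{lem}
\begin{proof}
Let $\delta=\Prob(J<m/2)\le\E|x|/m$. By (\ref{m1}), $\E[Q;J\ge m/2]\le C/\alpha$. Since $\beta_s=2\E(Y_s-r_s)^-$ and $(Y_s-r_s)^-\le r_s$, (\ref{infinite}) gives
\begin{equation}\label{beta0}
\beta_s\le\sqrt{r_s}+C\Gb(s)/\alpha+2\delta r_s .
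\end{equation}
Take $T=L=1/(\alpha\sqrt c)\to\infty$. Let $U$ be the number of setups in $(0,T]$, so that $\E U\le\sqrt c$. We have $x(t)\le x(0)+U$ on $[0,T]$. Integrating (\ref{dW}) gives
\[
-Tx(0)\le TU+Q(T)+|Z(T)|+|Z(0)|+\int_0^T|Y_L-r_L|\,dt+|M(T)| .
\]
Use this on $\{x(0)<0,\ U\le m/2\}$, where $J(T)\ge m/2$. On $\{U>m/2\}$ use $x(0)^-\le2\lambda U/m$. We obtain
\[
\E x^-\le C\sqrt c+\frac2T\int_0^T\beta_s\,ds+\beta_T .
\]
Now $r_s/\lambda$ tends to zero as $s\to\infty$ and does not depend on $c$, while $\Gb(T)\le1/T$. So (\ref{beta0}) bounds the right side by $C\sqrt c+\delta\cdot o(c)$. Hence $\E|x|=2\E x^-\le C\sqrt c+o(1)\E|x|$, which proves the first claim. Then $\delta=O(c^{-1/2})$, and the other two claims follow.
\end{proof}

\begin{lem}\label{fluid}
For each fixed $s$, $\beta_s=o(c)$.
\end{lem}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and let $A=\{Q\ge\varepsilon c,\ J\ge m/2\}$. On $A$ we have $p\ge\alpha/C_\varepsilon$. Since $u\nu=p(\lambda+u)\nu$, the third term of (\ref{ent}) shows that the restrictions of $(\lambda+u)\nu$ and $\sta$ to $A$ satisfy $H^2\le C_\varepsilon$. Thus $\lambda\nu$ and $\sta$ differ on $A$ by $O(\sqrt c)$ in total variation. Both have mass $\lambda$, and $\nu(A^c)\le C\varepsilon+o(1)$ by Lemmas \ref{regular} and \ref{tight}. It follows that $\|\sta-\lambda\nu\|=o(c)$.

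List the jobs counted in $Y_s(0)$ in the order in which they started. A job started at time $s-v$ is counted if its service time exceeds $v$. In that case it is preceded by $y_v$ counted jobs, where $y_v$ is the number of other residual times larger than $v$ at its start. Campbell's formula gives
\[
\E Y_s^2=\int_s^\infty\Gb(v)\langle2y_v+1,\sta\rangle\,dv\le r_s^2+r_s+2c\|\sta-\lambda\nu\| .
\]
So $\operatorname{Var}Y_s=o(c^2)$.
\end{proof}

\subsection{The workload near an empty queue}
We need to know that $W$ is close to $Q$ when $Q=O(c)$. This event has probability $O(\alpha c)$, which can be arbitrarily small if $a=0$. The error must therefore be small relative to $\alpha c$.

\begin{lem}\label{local}
Suppose that $a>0$, or that $a=0$ and $\E B^4<\infty$. One can choose $L=L_c$ and a function $\Gamma(y)\in[0,1]$ such that the following hold.
\begin{enumerate}
\item[(a)] If $a>0$, then $L=o(\sqrt c)$ and $\beta_L=o(\sqrt c)$. If $a=0$, then $L=\infty$. In both cases $g_L\to1$ and $\alpha(W-Q)\to0$ in probability.
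\item[(b)] $\Gamma(Y)$ changes only at setups and turn-offs, and then by $o(c^{-1/2})$. The set $\{\Gamma<1\}$ has $\nu$-measure $o(1)$ and $\dep_0$-measure $o(\alpha c)$.
\item[(c)] For all $k\ge1$ and $\delta>0$,
\[
\Prob\bigl(|Z|>\delta c,\ |x|\le k\sqrt c,\ Q\le kc,\ \Gamma>0\bigr)=o(\alpha c).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $a>0$ and take $\Gamma=1$. Since $s\Gb(s)\to0$, we can choose $L\to\infty$ with $L=o(\sqrt c)$ and $\sqrt c\,\Gb(L)\to0$. Then (\ref{beta}) gives $\beta_L=o(\sqrt c)$. For every $s_0$, Lemma \ref{fluid} and (\ref{beta}) give
\[
\E|Z|\le\int_0^{s_0}\beta_s\,ds+CL\sqrt c+Cc\int_{s_0}^\infty\Gb(s)\,ds .
\]
Hence $\E|Z|=o(c)$, and all the claims follow.

Now let $a=0$ and $L=\infty$. Then $\alpha\E|Z|\le\alpha\lambda\E B^2\to0$, which proves (a). The rest of the proof has three steps.

\emph{Step 1: the choice of $\Gamma$.} If $G$ is nonlattice, put $D=0$ and $\Gamma=1$. If $G$ is lattice with span $h$, reduce the residual times modulo $h$ and define
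\[
D(y)=\sup_A\bigl|\#\{r\in y:\ r\bmod h\in A\}-|y|\,|A|/h\bigr|,
\]
where $A$ ranges over the arcs of the circle. The passage of time rotates the reduced points, and handovers do not change them. So $D$ changes only at setups and turn-offs, and then by at most $1$. The density $\Gb$ is uniform modulo $h$. By Lemma \ref{fluid} and the monotonicity of $Y_s$ in $s$, we therefore have $D/c\to0$ in probability.

Consider the stationary sequence of setups and turn-offs under its Palm law. Since $\sigma\sim\alpha m$ and $u\le\alpha c$, both $x/c$ and $D/c$ tend to zero in probability at setups. By (\ref{basic}), so does $x/c$ at turn-offs. Take $j=\lceil\delta c\rceil$ consecutive events. With probability $1-o(1)$ we have $|x|\le j/6$ at both ends, so that at least $j/3$ of the events are setups. If $D>3\delta c$ at the first event, then $D>\delta c$ at all of them. But the mean number of setups with $D>\delta c$ among these events is $o(j)$. Hence $D/c\to0$ in probability at turn-offs too.

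Choose $\eta=\eta_c\to0$ so slowly that $\eta\sqrt c\to\infty$ and $\{D>\eta c\}$ has vanishing probability, both under $\nu$ and at turn-offs. Then $\Gamma=\min\{1,(2-D/(\eta c))^+\}$ satisfies (b), and $D\le2\eta c$ whenever $\Gamma>0$.

\emph{Step 2: long jobs.} Every job started in $(0,v]$ has received $\min(B,1)$ units of service by time $v+1$. So these truncated service times add up to at most $c(v+1)$. Define $\gamma>0$ by $e^{-\gamma}=\E e^{-\min(B,1)}$. For any state with $Q(0)=q$, Chernoff's bound gives
\begin{equation}\label{chernoff}
\Prob(Q(v)\le kc\mid X(0))\le\min\bigl\{1,\ e^{c(v+1)-\gamma(q-kc)}\bigr\}.
\end{equation}
By (\ref{r1}), the sum of the right side against $|\nu_q|$ is at most $C\alpha c(k+v)^2$. Starts that leave $q$ jobs waiting occur at rate $\lambda|\nu_q|$, and (\ref{chernoff}) holds whatever the service time of the job just started. Campbell's formula then gives, for $s,T\ge0$,
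\begin{equation}\label{longjobs}
\E[Y_s(-T);\ Q(0)\le kc]\le C\alpha c^2\int_0^\infty\Gb(s+v)(k+T+v)^2\,dv .
\end{equation}

\emph{Step 3: relaxation.} Let $A=\{|x(0)|\le k\sqrt c,\ Q(0)\le kc,\ \Gamma(Y(0))>0\}$. Fix $s$ and $\delta$. We show that
\begin{equation}\label{relax}
\Prob(A,\ |Y_s(0)-r_s|>7\delta c)=o(\alpha c).
\end{equation}
Let $\psi(t)$ be the probability that the residual life at time $t$ of a renewal process with interarrival law $G$, started with a renewal at $0$, exceeds $s$. By the key renewal theorem \cite{Asm}, $\psi(t)-\psi^*(t)\to0$ as $t\to\infty$. Here $\psi^*=r_s/\lambda$ in the nonlattice case, and
\[
\psi^*(t)=h\sum_{j\ge0}\Gb\bigl(s+(t\bmod h)+jh\bigr)
\]
in the lattice case. This last function is monotone on each period, takes values in $[0,1]$ and has mean $r_s/\lambda$. In both cases, therefore,
\begin{equation}\label{koksma}
\Bigl|\sum_{r\in y}\psi^*(T-r)-|y|\,r_s/\lambda\Bigr|\le D(y).
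\end{equation}

Take $T$ so large that $|\psi-\psi^*|\le\delta$ on $[T/2,\infty)$. Let each server that is busy at time $-T$ work for ever on independent service times, using the true ones until it is turned off. Let $\tilde Y_s$ be the number of these servers whose residual time at time $0$ exceeds $s$. Given $X(-T)$, this is a sum of at most $c$ independent indicators. We remove three events.
\begin{itemize}
\item More than $\delta c$ setups and turn-offs occur in $(-T,0]$. This has probability at most $2\sigma T/(\delta c)=o(\alpha c)$.
\item $Q(0)\le kc$ and $Y_{T/2}(-T)>\delta c$. By (\ref{longjobs}), this has probability at most $\varepsilon_T\alpha c$, where $\varepsilon_T\to0$ as $T\to\infty$.
\item $Q(0)\le kc$ and $|\tilde Y_s-\E[\tilde Y_s\mid X(-T)]|>\delta c$. Put $k'=k+(T+1)/\gamma$. The part where $Q(-T)>k'c$ has probability $O(\alpha)$, by (\ref{chernoff}) and (\ref{r1}). The remaining part has probability $O(\alpha c)\cdot O(1/c)$, by (\ref{r1}) and Chebyshev's inequality.
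\end{itemize}
On the rest of $A$ we have $|Y_s(0)-\tilde Y_s|\le\delta c$. The conditional mean of $\tilde Y_s$ is within $2\delta c$ of $\sum_{r\in Y(-T)}\psi^*(T-r)$. Both $D(Y(-T))$ and $|x(-T)|$ are at most $\delta c+o(c)$. With (\ref{koksma}) this gives $|Y_s(0)-r_s|\le6\delta c+o(c)$. Letting $c\to\infty$ and then $T\to\infty$ proves (\ref{relax}).

Since $\Prob(A)=O(\alpha c)$ and $Y_s\le c$, (\ref{relax}) gives $\E[|Y_s-r_s|;A]=o(\alpha c^2)$ for each $s$. By (\ref{longjobs}) with $T=0$, this expectation is at most $C\alpha c^2\int_0^\infty\Gb(s+v)(k+v)^2dv$. The bound is integrable in $s$ because $\E B^4<\infty$. Dominated convergence gives $\E[|Z|;A]=o(\alpha c^2)$, which implies (c).
\end{proof}

\subsection{Identification of the limit}
Put $\xi=x/\sqrt c$. For $z\ge0$ let $v(z)=\min(z/a,1-\rho)$ if $a>0$, and $v(z)=1-\rho$ if $a=0$. Let $w$ be the probability density on $[0,\infty)$ given by
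\begin{equation}\label{density}
w(z)=w(0)\exp\Bigl(-\frac1\rho\int_0^zv(t)\,dt\Bigr).
\end{equation}

\begin{thm}\label{limit}
Suppose that $\alpha c\to a\in(0,\infty)$, or that $\alpha c\to0$ and $\E B^4<\infty$. Then $(\xi,\alpha Q)$ converges in distribution to $\Pi^*=\mathcal N(0,\rho)\otimes w(z)\,dz$.
\end{thm}
\begin{proof}
By Lemma \ref{tight} we may pass to a subsequence along which the law of $(\xi,\alpha Q)$ converges to a probability measure $\Pi$, and $\int|\xi|\,d\Pi<\infty$. By (\ref{basic}), the $\xi$-marginal of $\dep_0/(\alpha c)$ is dominated by the law of $\xi$. So we may also assume that it converges weakly to a finite measure $\zeta$.

The quantity $Z$ depends on $y$ only. Average (\ref{r2}) over $q<\varepsilon c$, apply Lemma \ref{local}(b) and (c), and let $\varepsilon\to0$. This shows that
\begin{equation}\label{atoff}
\dep_0(|W|>\delta c)=o(\alpha c)\qquad\text{for every }\delta>0 .
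\end{equation}

\emph{The stationary equation.} Let $\varphi(\xi,z)$ be smooth with compact support. Let $b=1/\alpha$, or $b=\varepsilon c$ with $\varepsilon\in(0,1)$ fixed. Apply rate conservation to $\Gamma\varphi(\xi,W/b)$, treating a setup as a jump of $(\xi,\Gamma)$ followed by a jump of $W$. We claim that Taylor expansion and (\ref{dW}), after division by $\alpha\sqrt c$, give
\begin{equation}\label{bar}
-\frac1{\alpha b}\E[\Gamma\xi\varphi_z]+\E\Bigl[\frac u{\alpha c}\Gamma\varphi_\xi\Bigr]-\frac1{\alpha c}\langle\Gamma\varphi_\xi,\dep_0\rangle=o(1).
\end{equation}
Indeed, before the division each omitted term is $o(\alpha\sqrt c)$:
\begin{itemize}
\item The jumps of $\Gamma$ and the second-order terms in $\xi$ contribute $\sigma\cdot o(c^{-1/2})$ and $O(\sigma/c)$.
\item The drift $Y_L-r_L$ contributes $O(\beta_L/b)=o(c^{-1/2})$ if $a>0$, and nothing if $a=0$.
\item The second-order terms in $W$ contribute $O(\lambda\E\min(B,L)^2/b^2)$. This is $O(L/c)$ if $a>0$, and $O(\alpha^2c)$ if $a=0$ and $b=1/\alpha$. If $a=0$ and $b=\varepsilon c$, note that $W\ge Q-\lambda\E B^2/2$ and that the jumps of $W$ are at least $-1$. So only events with $Q\le Cc$ contribute. These occur at rate $O(\alpha c^2)$ by (\ref{basic}) and (\ref{r1}), and the contribution is $O(\alpha)$.
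\end{itemize}

\emph{The interior.} Take $b=1/\alpha$. We have $u/(\alpha c)-v(\alpha Q)\to0$ in probability; for $a=0$ this uses $\Prob(Q<c)\to0$. By Lemma \ref{local} and (\ref{atoff}), equation (\ref{bar}) becomes
\begin{equation}\label{bulk}
\int\bigl(-\xi\varphi_z+v(z)\varphi_\xi\bigr)\,d\Pi=\int\varphi_\xi(\xi,0)\,\zeta(d\xi).
\end{equation}

\emph{The boundary.} Take $b=\varepsilon c$ and $\varphi=f(\xi)\chi(z)$, where $\chi(0)=1$ and $\chi$ is supported in $(-1,1)$. In the first term of (\ref{bar}) we may replace $W$ by $Q$ at a cost $o(1)$. For $a>0$ this follows from Lemma \ref{local}(a). For $a=0$ it follows from Lemma \ref{local}(c), because only states with $Q\le Cc$ contribute. By (\ref{r2}), the first term then equals
\[
-\frac1{\varepsilon c}\sum_{q\ge0}\chi'\Bigl(\frac q{\varepsilon c}\Bigr)\frac{\langle\Gamma\xi f,\dep_0\rangle}{\alpha\lambda}+O(\sqrt\varepsilon)+o(1)
=\frac1\rho\int\xi f\,d\zeta+O(\sqrt\varepsilon)+o(1).
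\]
The second term is $O(\varepsilon)+o(1)$ by (\ref{r1}). The third tends to $-\int f'\,d\zeta$ by (\ref{atoff}). Letting $\varepsilon\to0$ gives $\int(\xi f-\rho f')\,d\zeta=0$ for all smooth $f$ with compact support. Hence $\zeta$ is a multiple of $\mathcal N(0,\rho)$.

\emph{Uniqueness.} Integration by parts shows that $\Pi^*$ satisfies (\ref{bulk}) with $\zeta$ replaced by $\rho w(0)\mathcal N(0,\rho)$. So for some $k\ge0$ the signed measure $\Lambda=\Pi-k\Pi^*$ satisfies (\ref{bulk}) with right side zero. Extend $v$ to $z<0$ by the constant $v(0)$, and consider the flow $\Phi_t$ of
\begin{equation}\label{flow}
\dot\xi=v(z),\qquad\dot z=-\xi .
\end{equation}
This vector field is Lipschitz and $|\Lambda|$-integrable. For such a field, solutions of the continuity equation are unique among finite signed measures \cite[Proposition 8.1.7]{AGS}. Therefore $\Lambda$ is invariant under $\Phi_t$.

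Along a trajectory $z$ is concave, and $\ddot z=-v(z)<0$ while $z>0$. So every trajectory starting in $\{z\ge0\}$ eventually stays in $\{z<0\}$, except for the rest point $(0,0)$ when $a>0$. That point carries no mass, by (\ref{r1}). The measure $\Lambda$ is concentrated on $\{z\ge0\}$. For every Borel set $A\subset\{z\ge0\}$ we thus have
\[
|\Lambda(A)|=|\Lambda(\Phi_t^{-1}A)|\le|\Lambda|(\Phi_t^{-1}\{z\ge0\})\to0\qquad(t\to\infty).
\]
Hence $\Pi=k\Pi^*$, and $k=1$ because both are probability measures.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $a<\infty$, and let $z$ denote a random variable with density $w$. Taking logarithms in (\ref{pistar}) shows that $\pi^*(\lfloor t/\alpha\rfloor)/\alpha\to w(t)$ locally uniformly, with uniform exponential tails. So $\alpha Q^*$ converges to $z$ in distribution and in mean. As $z$ has a continuous distribution, Theorem \ref{limit} gives the convergence of distribution functions in (iii).

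If $a>0$, then (\ref{r1}) makes the functions $t\mapsto|\nu_{\lfloor t/\alpha\rfloor}|/\alpha$ locally bounded and asymptotically equicontinuous. Their weak convergence to $w$ is therefore locally uniform, and Scheff\'e's lemma gives the total variation statement in (ii). Bounded convergence gives $\E S/c\to\E v(z)$, and $\E S^*/c$ has the same limit. This completes (i), since the cases $a=\infty$ and $a=0$ were treated in Sections 4.1 and 4.2.

It remains to treat $\E N=\lambda+\E Q$ when $\E B^2<\infty$. For every $a\in[0,\infty]$ we have $\E|x|=o(c)$. The last term of (\ref{m4}) is at most $s_0c\,\E|x|+c\int_{s_0}^\infty r_s\,ds$ for every $s_0$, so it is $o(c^2)$. If $a=\infty$, then (\ref{m4}) gives $\E Q=o(c)$, and $\E Q^*\le n+n^2/m=o(c)$ by (\ref{starmom}). If $a<\infty$, put $z_0=a(1-\rho)$. Under the assumptions of Theorem \ref{limit}, (\ref{m4}) gives
\[
\limsup\alpha\E Q\le\E\min(z,z_0)+\frac\rho{1-\rho}\Prob(z\ge z_0)=\E z .
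\]
The equality holds because the tail of $w$ beyond $z_0$ is exponential with mean $\rho/(1-\rho)$. Fatou's lemma gives the matching lower bound. Hence $\E Q\sim\E Q^*$, and the proof is complete. \qed

\section{Comparison of Several Approaches}

\begin{remark}
The methods of \cite{GDHS,PD} are exact for each finite $c$ and need exponential service times. Theorem \ref{main} is asymptotic and allows general service times. It shows that, at a fixed load, the values of $\E S$ and $\sigma$ computed by those methods are asymptotically correct for every $G$ with the same mean, uniformly in $\alpha$.
\end{remark}

\begin{remark}
For exponential service and $c=\infty$, the queue length has the law $\pi^\infty$ \cite{GHA}. This law describes the finite system when $\alpha c\to\infty$, which is the easy case of Section \ref{short}. It fails when $\alpha c$ stays bounded. For example, when $\alpha c\to0$ it gives a queue of order $\sqrt{c/\alpha}$ with a Gaussian shape. The true queue is of order $1/\alpha$ and asymptotically exponential (if $\E B^4<\infty$).
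\end{remark}

\begin{remark}
The limiting motion (\ref{flow}) is that of a ball thrown up from the floor $z=0$. It has no noise and no damping, so the interior equation (\ref{bulk}) alone does not determine the distribution. The distribution is selected during the short visits to $Q=0$, when batches of servers are switched off. Lemma \ref{entropy} lets us find the boundary measure $\zeta$ without computing the law of these batches.
\end{remark}

\section{Performance Measures}

Throughout this section $G$ is fixed with mean $1$, and $c\to\infty$ with $\lambda/c\to\rho\in(0,1)$.

\subsection{Closed-form expressions}
Define
\[
\omega=\frac mn=(c-\lambda)\sqrt{\frac\alpha\lambda},\qquad
F(\omega)=e^{-\omega^2/2}+\omega\int_0^\omega e^{-t^2/2}\,dt .
\]
Since $F'(\omega)=\int_0^\omega e^{-t^2/2}dt$, the function $F$ increases strictly from $1$ to $\infty$.

\begin{cor}\label{closed}
Along every sequence with $\alpha=o(c)$,
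\[
\E S\sim\frac{c-\lambda}{F(\omega)},\qquad
\Prob(\text{no server is OFF})=\frac{e^{-\omega^2/2}}{F(\omega)}+o(1).
\]
If $\E B^4<\infty$, then also
\[
\E N\sim\lambda+\frac{c-\lambda}{F(\omega)}\Bigl(1+\frac{e^{-\omega^2/2}}{\omega^2}\Bigr).
\]
\end{cor}
\begin{proof}
No server is OFF exactly when $Q\ge J$. Pass to a subsequence along which $\omega$ converges in $[0,\infty]$. If the limit is positive and finite, apply Theorems \ref{main} and \ref{limit} and integrate (\ref{density}). In the variable $t=z/\sqrt{a\rho}$, that density is proportional to $e^{-t^2/2}$ for $t\le\omega$ and to $e^{\omega^2/2-\omega t}$ for $t>\omega$.

If $\omega\to0$, then $\E S\sim m$, $\Prob(Q<c)\to0$ and $\E Q^*\sim m/\omega^2$. If $\omega\to\infty$, then $\Prob(N\ge c)\to0$ and $\E Q^*=o(c)$. In this last case $n\to\infty$, and dominated convergence with (\ref{dom}) gives $\E S^*\sim n^2\pi^\infty(0)\sim n\sqrt{2/\pi}\sim m/F(\omega)$.
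\end{proof}

\subsection{ON-OFF versus ON-IDLE}
We use the costs of \cite{PD}. An active server, a server in setup and an idle server cost $C_a$, $C_s$ and $C_i$ per unit time, and each switch costs $C_{sw}\ge0$. The total costs are
\[
C_a\lambda+(C_s+\alpha C_{sw})\E S\quad\text{(ON-OFF)},\qquad
C_a\lambda+C_i(c-\lambda)\quad\text{(ON-IDLE)}.
\]
Put
\[
\tau=\frac{C_{sw}\rho}{C_i(1-\rho)},\qquad \Theta(t)=\sum_{q\ge0}\prod_{l=1}^q\frac t{t+l}.
\]
The function $\Theta$ increases strictly from $1$ to $\infty$ on $[0,\infty)$.

\begin{cor}\label{breakeven}
Let $0<C_i<C_s$ and $\tau\ne1$. Define
\[
\alpha_{\min}=\frac{\omega_*^2\,\lambda}{(c-\lambda)^2},\qquad\text{where }F(\omega_*)=\frac{C_s}{C_i}.
\]
If $\tau>1$, let $\alpha_{\max}=\lambda/t_*$, where $\Theta(t_*)=\tau$. If $\tau<1$, let $\alpha_{\max}=\infty$. For every $G$ with mean $1$ and every $\varepsilon\in(0,1)$, the following holds for all sufficiently large $c$. ON-OFF is strictly cheaper than ON-IDLE if
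\[
(1+\varepsilon)\alpha_{\min}\le\alpha\le(1-\varepsilon)\alpha_{\max}.
\]
It is strictly more expensive if $\alpha\le(1-\varepsilon)\alpha_{\min}$ or $\alpha\ge(1+\varepsilon)\alpha_{\max}$.
\end{cor}
\begin{proof}
We must compare $(C_s+\alpha C_{sw})\E S/(C_im)$ with $1$, and it suffices to do so along subsequences. If $\alpha=o(c)$, then $\alpha\E S\le5\sqrt{\alpha\lambda}=o(c)$. By Corollary \ref{closed}, the ratio is $C_s/(C_iF(\omega))+o(1)$. If $\lambda/\alpha\to t\in[0,\infty)$, then $\E S=O(1)$, and Theorem \ref{main}(i) gives $\sigma/\lambda\to1/\Theta(t)$. The ratio then tends to $\tau/\Theta(t)$. The claim follows from the strict monotonicity of $F$ and $\Theta$.
\end{proof}

\begin{remark}
The experiments in \cite{PD} use $C_s=1$ and $C_i=0.6$. Then $\omega_*\approx1.22$, and
\[
\alpha_{\min}\approx\frac{1.5\,\rho}{(1-\rho)^2\,c}.
\]
The longest mean setup time that is worth accepting, as far as power is concerned, thus grows linearly in $c$ and decreases with the load. It does not depend on the shape of $G$. With $C_{sw}=1$, the second threshold is finite for $\rho>3/8$ and infinite for $\rho<3/8$. This accounts, in the many-server limit, for the two crossing points reported in \cite{PD} at $\rho=0.5$.
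\end{remark}

\section{Conclusion and future works}

We have shown that the distribution (\ref{pistar}) describes the M/G/$c$/Setup queue with many servers, a fixed load and exponential setup times, uniformly in the setup rate. The formulae for power and switching hold for every service time distribution with finite mean. Those for the queue length and the mean response time hold over the whole range of setup rates when the fourth moment is finite. They yield explicit break-even rates between the ON-OFF and ON-IDLE policies.

Several questions remain. Our proof gives no rate of convergence. The fourth moment is used only in Lemma \ref{local}, for $\alpha c\to0$, and we do not know whether it is needed. We obtain the mean waiting time with vanishing relative error when $\alpha c$ is bounded, but only with vanishing absolute error when $\alpha c\to\infty$. Finally, Lemma \ref{entropy} holds at every load, and it may be useful when $\rho\to1$ as $c\to\infty$, a case that we have not treated.

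\end{document}
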